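# Approximation Thresholds for Scenario Grouping with Enlarged Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scenario grouping problem asks for a partition of the scenarios of a stochastic program into groups of size at most $P$ that maximizes the bound improvement predicted by $N$ candidate solutions. It is known to be NP-hard. We study how well its optimum can be approximated in polynomial time when the algorithm may use larger groups. With $P$ part of the input and assuming $\mathsf P\ne\mathsf{NP}$, we identify two thresholds. First, groups of size $cP\ln N$ allow a constant ratio if and only if $c>1$, and for $c<1$ they allow no positive ratio. As $c$ grows, the best ratio tends to exactly $1/2$. Second, no constant ratio above $1/2$ is possible even with groups of size $P^2(\ln N)^{1-\varepsilon}$, whereas groups of size $O(\varepsilon^{-3}P^2\ln N)$ give ratio $1-\varepsilon$. The algorithms are deterministic and round a single linear program. We also show that the exact problem is strongly NP-hard for $P=3$ and $N=2$.

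## 1 Introduction

The lower bound of a scenario decomposition method becomes stronger when scenarios are solved in groups that share a first-stage decision. How much stronger depends on the choice of groups. Ryan, Ahmed, Dey and Rajan [20] formulate this choice as an optimization problem: maximize the improvement predicted by a set of $N$ evaluated solutions, subject to a maximum group size $P$. They solve the case $P=2$ by matching, and prove NP-hardness for $P=3$ with as many solutions as scenarios. This leaves open what a polynomial time method can guarantee.

The size limit only serves to keep the subproblems manageable. We therefore allow an algorithm to use groups of size $Q$, and compare its value with the optimum for size $P$. Our main results are summarized below. The constants $c$ and $\varepsilon$ are fixed, and the hardness results take $P$ as part of the input.

| Permitted size $Q$ | Ratio achieved in polynomial time | NP-hard to achieve |
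|---|---|---|
| $cP\ln N$, $c<1$ | none | any positive ratio |
| $cP\ln N$, $c>1$ | $(1-\varepsilon)\cdot\frac12(1-c^{-1/2})^4$ | $\frac{c-1}{2c-1}+\varepsilon$ |
| $P^2(\ln N)^{1-\varepsilon}$ | as above, when $Q\ge cP\ln N$ | $\frac12+\varepsilon$ |
| $250\,\varepsilon^{-3}P^2\ln N$ | $1-\varepsilon$ | |

The constant $1/2$ arises from a conflict between a few valuable groups and many groups of small value. An optimal grouping may contain both kinds, while every efficient way to build a valuable group consumes the scenarios that the others need. The conflict disappears once a single group is large enough to absorb about $P\ln N$ optimal groups. We also strengthen the hardness result of [20] in its own setting, $P=3$, to strong NP-hardness with two candidate solutions.

We close this section with the related literature. Bounds from scenario groups are developed in [2, 15, 22] and surveyed in [16]. Optimized groupings are computed for chance-constrained programs in [3] and by column generation in [24], and they are used within the L-shaped method in [13]. We are not aware of an earlier approximation threshold for the problem of [20], or of a guarantee for it that uses enlarged groups.

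Our algorithms use several known tools. Truncating coefficients and scaling up a fractional solution are standard for covering programs [14]. Splitting a ground set randomly into many covers is the basis of the domatic partition algorithm of [7]. We charge each block of a sorted list to its predecessor, as in [8]. The rounding step is pipage rounding [1, 9] with a concave pessimistic estimator [12, 19].

The threshold $\ln N$ comes from the hardness of set cover [5, 6, 17]. The barrier at $1/2$ uses hypergraphs that either split into many transversals or have only very large transversals. Guruswami and Lee [11] prove this gap NP-hard for a constant number of transversals. Sandeep [21] obtains $\Omega(\log N/\log\log N)$ transversals for $N$ hyperedges, with the weaker negative case that no two transversals are disjoint. We need the stronger negative case together with an almost logarithmic number of transversals. We prove this by a list decoding argument in the style of [4, 23].

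## 2 Scenario Grouping

We first define the problem and state the main theorem. We then prove its hardness statements and develop the linear relaxation used by the algorithms.

### 2.1 Preliminaries

Consider the stochastic program $\min\{\sum_{k\in\mathcal K}f_k(x):x\in\mathcal X\}$ with scenario set $\mathcal K=\{1,\dots,K\}$. Dualizing the nonanticipativity constraints $\sum_kA_kx^k=0$ with multipliers $\lambda$ gives the lower bound $\sum_k z_k^*(\lambda)$, where
$$z_k^*(\lambda)=\min\{f_k(x)+\lambda^\top A_kx:x\in\mathcal X\}.$$
Let $\mathcal S\subseteq\mathcal X$ be a set of $N\ge2$ candidate solutions. For $k\in\mathcal K$, $s\in\mathcal S$ and $G\subseteq\mathcal K$, put
$$w_{ks}=f_k(s)+\lambda^\top A_ks-z_k^*(\lambda)\ge0,\qquad \theta(G)=\min_{s\in\mathcal S}\sum_{k\in G}w_{ks}.$$
The number $\theta(G)$ is the predicted gain from grouping $G$. It is an upper bound on the actual gain, and the two agree when $\mathcal S=\mathcal X$. All our guarantees concern $\theta$.

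A *grouping* is a partition of $\mathcal K$ into any number of groups, and its value is the sum of $\theta$ over its groups. Let $V(P)$ be the largest value of a grouping whose groups have size at most $P$. Computing $V(P)$ is the scenario grouping problem of [20]. Since $\theta\ge0$, any family of disjoint groups can be completed by singletons without losing value.

The input is a nonnegative rational matrix $w$. Any such matrix with a zero in every row comes from a stochastic program for which the prediction is exact. Indeed, take $\mathcal X=\mathcal S$ to be the unit vectors of $\mathbb R^N$, $\lambda=0$ and $f_k(x)=\sum_sw_{ks}x_s$.

### 2.2 Approximate scenario grouping

> *Scenario grouping with enlarged groups:* Given $w$ and positive integers $P$ and $Q$, find a grouping with groups of size at most $Q$ whose value is as large a fraction of $V(P)$ as possible.

For $c>1$ define
$$\beta(c)=\sup_{0<\gamma<1}\frac{\gamma-1/c}{-\ln(1-\gamma)},\qquad \rho(c)=\max\left\{\frac{\beta(c)}3,\ \frac{\beta(c)^2}{1+\beta(c)}\right\}.$$
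We have $\gamma\le-\ln(1-\gamma)\le\gamma/(1-\gamma)$. Hence $\beta(c)\le1$, and the choice $\gamma=c^{-1/2}$ gives
$$\rho(c)\ge\tfrac12(1-c^{-1/2})^4. \tag{1}$$
The choice $\gamma=(1+1/c)/2$ gives $\rho(c)=\Omega\big((c-1)/\ln\frac1{c-1}\big)$ as $c\downarrow1$.

**Theorem 1.** *Fix rational constants $c>0$ and $0<\varepsilon<1/2$.*

*(a) If $c>1$, a deterministic polynomial time algorithm finds, for any given integer $Q\ge cP\ln N$, a grouping with groups of size at most $Q$ and value at least $(1-\varepsilon)\rho(c)V(P)$.*

*(b) A deterministic polynomial time algorithm finds, for any given integer $Q\ge250\,\varepsilon^{-3}P^2\ln N$, a grouping with groups of size at most $Q$ and value at least $(1-\varepsilon)V(P)$.*

*(c) If $c<1$, it is NP-hard to distinguish $V(P)\ge1$ from $V(cP\ln N)=0$. If $c\ge1$, it is NP-hard to distinguish $V(P)\ge1$ from $V(cP\ln N)\le\frac{c-1}{2c-1}+\varepsilon$.*

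*(d) It is NP-hard to distinguish $V(P)\ge1$ from $V\big(P^2(\ln N)^{1-\varepsilon}\big)\le\frac12+\varepsilon$.*

*In (c) and (d), $P$ is part of the input. The hard instances have a zero in every row, $N$ larger than any prescribed constant, and $P\ge N^a$ for some constant $a>0$.*

By the last paragraph of Section 2.1, parts (c) and (d) also hold for the actual bound improvement.

**Corollary 2.** *Let $g$ be a polynomial time computable integer function with $g(N)/\ln N\to\infty$ and $g(N)=N^{o(1)}$. With groups of size $g(N)P$, ratio $\frac12-\varepsilon$ is achievable in polynomial time for all sufficiently large $N$, and ratio $\frac12+\varepsilon$ is NP-hard to achieve.*

*Proof.* The first claim follows from (a) and (1) with a large constant $c$. For the second, apply (d) with $\varepsilon/2$. Its instances satisfy $g(N)P\le P^2$. □

### 2.3 Complexity

We begin with the exact problem.

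**Proposition 3.** *Computing $V(3)$ is strongly NP-hard, even for $N=2$.*

*Proof.* We use the following strongly NP-complete problem [10].

> *Numerical Matching with Target Sums:* Given positive integers $a_i,b_i,t_i$ for $1\le i\le n$, with $\sum_i(a_i+b_i)=\sum_it_i=B$, can they be partitioned into triples $(a_i,b_j,t_l)$ with $a_i+b_j=t_l$?

Let $M=B+1$, and take the $3n$ rows $(M+a_i,0)$, $(2M+b_i,0)$ and $(0,3M+t_i)$. Both columns sum to $3nM+B$. A grouping attains this value exactly when each group has equal column sums.

Suppose a group has $n_1,n_2,n_3$ rows of the three types. Since $B<M$, its column sums are equal exactly when $n_1+2n_2=3n_3$ and its $a$'s and $b$'s have the same total as its $t$'s. For a nonempty group of size at most three, the first condition forces $n_1=n_2=n_3=1$. Thus $V(3)=3nM+B$ if and only if the required triples exist. □

The hardness of approximation rests on two published results. Below, $m$ is the size of a 3SAT formula and is assumed to be sufficiently large. A *label cover* instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and for each edge a set of permitted label pairs. We call its vertices *variables*. Its value is the largest fraction of edges satisfied by one labeling.

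> *Label cover* [5, 18]: For every constant $\alpha>0$, 3SAT reduces in polynomial time to label cover with $\ln|\Sigma|\le(\ln m)^\alpha$. The value is $1$ for satisfiable formulas and at most $(\ln m)^{-3}$ otherwise.

To obtain this form, take the projection games of Moshkovitz and Raz [18]. For soundness $\zeta$ they have size $m^{1+o(1)}\mathrm{poly}(1/\zeta)$ and $\ln|\Sigma|\le\mathrm{poly}(1/\zeta)$. Let $1/\zeta$ be a sufficiently small power of $\ln m$. Then repeat the game a large constant number $j$ of times, which gives soundness $(4\zeta)^{j/4}$ by [5, Corollary 1.3].

> *Set cover* [5, 17], building on [6]: For all constants $\delta,b>0$, 3SAT reduces in polynomial time to a set system $(U,\mathcal F)$ with $|U|\ge m^b$ and an integer $1\le t\le|\mathcal F|$. For satisfiable formulas, $t$ sets cover $U$. Otherwise every cover has more than $(1-\delta)t\ln|U|$ sets.

The bound $|U|\ge m^b$ is obtained by padding the formula, since the universe in this reduction contains a block of elements for every variable on one side of the underlying game.

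A *transversal* of a hypergraph is a vertex set that meets every hyperedge.

**Lemma 4.** *Fix $0<\delta<1/2$. From a formula one can construct in polynomial time a hypergraph $(Y,\mathcal E)$ with $|Y|,|\mathcal E|\ge m$ and an integer $\kappa$ with $(\ln m)^{1-\delta}\le\kappa\le2(\ln m)^{1-\delta}$, such that:*

*(i) if the formula is satisfiable, $Y$ can be partitioned into $\kappa$ transversals;*

*(ii) otherwise, every transversal has more than $(1-\delta)|Y|$ vertices.*

*Proof.* Take the label cover instance for $\alpha=\delta/3$, and repeat all edges equally often so that $|E|\ge m$. Choose a prime $\kappa$ in the stated range and a constant integer $r$ with $2^{-r}<\delta/2$.

For a tuple $\pi\in E^r$, let $\mathrm{Var}(\pi)$ be the set of endpoints of its edges. Let $\nu$ be the least integer with $\kappa^\nu\ge|\Sigma|^{2r}$. For each $\pi$, identify the labelings of $\mathrm{Var}(\pi)$ with distinct points of $\mathbb F_\kappa^\nu$. Let $H$ be the set of affine maps $\mathbb F_\kappa^\nu\to\mathbb F_\kappa$. Then $|H|=\kappa^{\nu+1}$ and $\ln|H|=O((\ln m)^\alpha)$. The values of a uniformly random $h\in H$ are uniform and pairwise independent. Put $d=\lfloor2\kappa\ln|H|\rfloor+1$.

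The vertex set is $Y=E^r\times H$. A labeling $\sigma$ whose domain contains $\mathrm{Var}(\pi)$ gives the vertex $(\pi,h)$ the *color* $h(\sigma|_{\mathrm{Var}(\pi)})$. For tuples $\pi,\pi'$, possibly equal, call a labeling of $\mathrm{Var}(\pi)\cup\mathrm{Var}(\pi')$ *admissible* if it satisfies every edge with both endpoints in that set. A subset of $\{\pi,\pi'\}\times H$ with at most $2d$ vertices is declared a hyperedge if it receives all $\kappa$ colors under every admissible labeling.

For each pair of tuples, the number of subsets to test is at most
$$(2|H|+1)^{2d}=\exp\big(O((\ln m)^{1-\delta+2\alpha})\big)=m^{o(1)},$$
and the number of labelings is at most $|\Sigma|^{4r}=m^{o(1)}$. The construction therefore takes polynomial time. For each $\pi$, the $\kappa$ constant maps give a hyperedge, so $|\mathcal E|\ge m$.

A labeling that satisfies all of $E$ colors $Y$ so that every hyperedge receives every color. Its color classes prove (i).

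For (ii), suppose that some transversal has at most $(1-\delta)|Y|$ vertices. Its complement $I$ contains no hyperedge. Write $I_\pi=\{h:(\pi,h)\in I\}$, and call $\pi$ *dense* if $|I_\pi|\ge\delta|H|/2$. At least a $\delta/2$ fraction of the tuples are dense. For dense $\pi$, call a labeling $\sigma$ of $\mathrm{Var}(\pi)$ *exceptional* if there is a color $a_\sigma$ with
$$\Pr_{h\in I_\pi}[h(\sigma)=a_\sigma]<\frac1{2\kappa}.$$

We first bound the number $\ell$ of exceptional labelings of a dense tuple. Let $X(h)$ count the exceptional $\sigma$ with $h(\sigma)=a_\sigma$. For uniform $h\in H$, the variable $X$ has mean $\ell/\kappa$ and variance at most $\ell/\kappa$. Its mean conditional on $h\in I_\pi$ is at most $\ell/(2\kappa)$. Hence
$$\frac\ell\kappa\ge\frac\delta2\Big(\frac\ell{2\kappa}\Big)^2,\qquad\text{and so}\qquad \ell\le\frac{8\kappa}\delta .$$

Next, draw $d$ maps independently from $I_\pi$. The probability that they miss some color at some nonexceptional labeling is at most $\kappa^{\nu+1}e^{-d/(2\kappa)}<1$. So there is a set $C_\pi\subseteq\{\pi\}\times I_\pi$ of at most $d$ vertices that receives all colors under every nonexceptional labeling.

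For dense $\pi$ and $\pi'$, the set $C_\pi\cup C_{\pi'}\subseteq I$ is not a hyperedge. It therefore misses a color under some admissible labeling. *The restrictions of this labeling to $\mathrm{Var}(\pi)$ and $\mathrm{Var}(\pi')$ are both exceptional.* In particular, every dense tuple has an exceptional labeling.

Let $E'$ be the set of edges that occur in dense tuples. All dense tuples lie in $(E')^r$, so $|E'|>|E|/2$. For each endpoint $x$ of an edge in $E'$, fix a dense tuple $\pi_x$ with $x\in\mathrm{Var}(\pi_x)$. Independently for each $x$, draw a uniformly random exceptional labeling of $\pi_x$, and give $x$ the label it prescribes. Apply the previous paragraph to the tuples of the two endpoints of an edge in $E'$. It shows that this edge is satisfied with probability at least $(\delta/(8\kappa))^2$. The label cover value is thus at least $\delta^2/(128\kappa^2)>(\ln m)^{-3}$, and the formula is satisfiable. □

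The next construction adds many groups of small value that compete for the vertices in $Y$.

**Lemma 5.** *Let $w'$ be a nonnegative matrix with $N'$ columns and group values $\theta'$, whose rows are indexed by disjoint sets $Y$ and $Z$. Let $n=|Y|$, $P\ge2$, $\omega\ge0$ and $0<\delta<1/2$. By adding $n(P-1)$ scenarios, one can construct an instance with $N=2N'+2$ and a zero in every row that has the following properties.*

*(i) Suppose there are $p$ disjoint subsets of $Y\cup Z$ of size at most $P$, each meeting both $Y$ and $Z$ and having $\theta'\ge1$. If together they use at most $\delta n$ elements of $Y$, then $V(P)\ge p+(1-\delta)\omega$.*

*(ii) Let $Q\le\delta n(P-1)$. Suppose that $\theta'(G)>0$ implies $|G\cap Y|>(1-\delta)n$, and that $|G|\le Q$ implies $\theta'(G)\le\omega$. Then $V(Q)\le(1+2\delta)\omega$.*

*Proof.* Add a set $D$ of $n(P-1)$ scenarios as zero rows of $w'$. Replace each column $w'_s$ by the two columns
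$$w'_s+\frac\omega n\mathbf 1_Y\qquad\text{and}\qquad w'_s+\frac{\omega}{n(P-1)}\mathbf 1_D .$$
Finally, append the columns $(1+\omega)\mathbf 1_Y$ and $(1+\omega)\mathbf 1_{Z\cup D}$, which put a zero in every row. Then
$$\theta(G)\le\theta'(G)+\frac\omega n\min\Big\{|G\cap Y|,\frac{|G\cap D|}{P-1}\Big\}. \tag{2}$$
If $G$ meets both $Y$ and $Z\cup D$, then $\theta(G)$ is at least the smaller of $1+\omega$ and the right side of (2).

For (i), keep the $p$ given groups, and group each unused element of $Y$ with $P-1$ elements of $D$. This creates at least $(1-\delta)n$ further groups, each of value at least $\omega/n$.

For (ii), consider a grouping with groups of size at most $Q$. If $\theta'$ vanishes on all its groups, then (2) bounds its value by $\omega$. Otherwise, since $\delta<1/2$, exactly one group has $\theta'>0$. By (2), its value is at most $\omega+\omega Q/(n(P-1))\le(1+\delta)\omega$. The other groups contain fewer than $\delta n$ elements of $Y$, so they contribute at most $\delta\omega$. □

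**Proposition 6.** *Theorem 1(d) holds.*

*Proof.* Choose a rational $\delta\in(0,\varepsilon)$ with $(1+2\delta)/(2-\delta)\le\frac12+\varepsilon$. Take $(Y,\mathcal E)$ and $\kappa$ from Lemma 4, and let $n=|Y|$. Let $Z$ consist of one scenario. The columns of $w'$ are $\mathbf 1_Z$ and the vectors $\mathbf 1_e$ for $e\in\mathcal E$. Thus $\theta'\le1$, and $\theta'(G)>0$ only if $G\cap Y$ is a transversal.

Apply Lemma 5 with $\omega=1$ and $P=\lfloor n/\kappa\rfloor+1$. We have $m\le N\le m^{O(1)}$ and $P\ge m/\kappa$, so $P\ge N^a$ for some constant $a>0$.

If the formula is satisfiable, join $Z$ to the smallest of the $\kappa$ transversals, which has at most $n/\kappa\le\delta n$ vertices. Lemma 5(i) gives $V(P)\ge2-\delta$.

Otherwise, let $Q=P^2(\ln N)^{1-\varepsilon}$. Since $\delta<\varepsilon$, we have $(\ln N)^{1-\varepsilon}=o(\kappa)$. Hence
$$Q\le\delta\kappa P^2/4\le\delta\kappa(P-1)^2\le\delta n(P-1).$$
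Lemmas 4(ii) and 5(ii) give $V(Q)\le1+2\delta$. Dividing the matrix by $2-\delta$ completes the proof. □

**Proposition 7.** *Theorem 1(c) holds.*

*Proof.* Fix integers $p\ge q\ge1$ with $p/q>c$. Fix a rational $\delta\in(0,1/2)$ with
$$c(1+2\delta)^2q\le(1-\delta)p. \tag{3}$$
From the same formula, construct the hypergraph $(Y,\mathcal E)$ of Lemma 4 and a set cover instance $(U,\mathcal F,t)$ with parameter $\delta$ and $|U|^\delta\ge|Y|+|\mathcal E|$. Put $n=|Y|$ and $J=\lceil n/\delta\rceil$. For $b\in\mathbb Z_p$, let $B_b=\{b,\dots,b+q-1\}\subseteq\mathbb Z_p$. Each $i\in\mathbb Z_p$ lies in exactly $q$ of these sets.

The set $Z$ contains an *anchor* $z_b$ for every $b\in\mathbb Z_p$. It also contains a scenario $(b,i,j,F)$ for every $b\in\mathbb Z_p$, $i\in B_b$, $1\le j\le J$ and $F\in\mathcal F$. The 0-1 matrix $w'$ has two kinds of columns.

- For each $e\in\mathcal E$, it has the column $\mathbf 1_e$.
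- For each $i\in\mathbb Z_p$, $1\le j\le J$ and $u\in U$, it has a column $(i,j,u)$. The ones of this column are at the anchors $z_b$ with $i\notin B_b$, and at the scenarios $(b,i,j,F)$ with $u\in F$.

Apply Lemma 5 with $\omega=p-q$ and $P=qJt+n+1$. The instance has polynomial size, $m\le N\le m^{O(1)}$ and $P\ge m$. Moreover,
$$P\le(1+2\delta)qJt,\qquad N=2(pJ|U|+|\mathcal E|)+2\le|U|^{1+2\delta}.$$
By (3), the size $Q=cP\ln N$ satisfies
$$Q\le pJ\,(1-\delta)t\ln|U|. \tag{4}$$
It also satisfies $Q\le\delta n(P-1)$, because $\ln N=O(\ln m)$ and $n\ge m$.

Suppose the formula is satisfiable, and fix a cover with $t$ sets. Assign the $p$ smallest of the $\kappa$ transversals to the elements of $\mathbb Z_p$. Together they have at most $pn/\kappa\le\delta n$ vertices. Let group $b$ consist of its transversal, the anchor $z_b$, and all scenarios $(b,i,j,F)$ with $F$ in the cover. It has size at most $P$. It also has a one in every column: the transversal accounts for the columns $\mathbf 1_e$, the anchor for the columns with $i\notin B_b$, and the cover for the rest. Lemma 5(i) gives
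$$V(P)\ge p+(1-\delta)(p-q).$$

Suppose the formula is unsatisfiable. If $\theta'(G)>0$, then $G\cap Y$ is a transversal and has more than $(1-\delta)n$ elements. If $|G|\le Q$, then by (4) there is a pair $(i,j)$ for which $G$ contains at most $(1-\delta)t\ln|U|$ scenarios of the form $(b,i,j,F)$. Their sets miss some $u\in U$. Only anchors contribute to the sum of column $(i,j,u)$ over $G$, and that column contains $p-q$ anchors. Thus $\theta'(G)\le p-q$, and Lemma 5(ii) gives
$$V(Q)\le(1+2\delta)(p-q).$$

For $c<1$, take $p=q=1$. For $c\ge1$, the ratio of the two bounds tends to $(p-q)/(2p-q)$ as $\delta\to0$, and this tends to $(c-1)/(2c-1)$ as $p/q\downarrow c$. Choose $p$, $q$ and then $\delta$ accordingly, and rescale the matrix. □

### 2.4 LP formulation

Our relaxation classifies groups by their value. Scale $w$ to be integral and fix a rational $\varepsilon_0\in(0,1)$. Let $\mathcal T$ consist of the numbers $(1+\varepsilon_0)^i$, $i=0,1,\dots$, that do not exceed $\sum_{k,s}w_{ks}$. This set has polynomial size. There are two kinds of variables.

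1. $n_\tau$ is the number of groups in class $\tau\in\mathcal T$.
2. $\chi_{k\tau}$ is the extent to which scenario $k$ is used by class $\tau$.

The linear program is
$$
\begin{aligned}
W=\max_{\chi,n\ge0}\quad&\sum_\tau\tau n_\tau\\
\text{s.t.}\quad&\sum_\tau\chi_{k\tau}\le1&&\forall k\in\mathcal K,\\
&\sum_k\chi_{k\tau}\le Pn_\tau&&\forall\tau\in\mathcal T,\\
&\sum_k\min\{w_{ks},\tau\}\chi_{k\tau}\ge\tau n_\tau&&\forall\tau\in\mathcal T,\ s\in\mathcal S.
\end{aligned}\tag{5}
$$

**Lemma 8.** *Every feasible solution of (5) has $\sum_\tau n_\tau\le K$, and $W\ge(1-\varepsilon_0)V(P)$.*

*Proof.* The last constraints imply $n_\tau\le\sum_k\chi_{k\tau}$, which gives the first claim. For the second, take an optimal grouping. Place each group $G$ of positive value in the largest class $\tau\le\theta(G)$. Then $\tau\ge\theta(G)/(1+\varepsilon_0)$, and $\sum_{k\in G}\min\{w_{ks},\tau\}\ge\tau$ for all $s$. The class counts and membership indicators are therefore feasible for (5) and have the required value. □

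If $W=0$, any grouping meets our guarantees, so assume $W>0$. Take an optimal solution of (5). Lay out its classes with $n_\tau>0$, in decreasing order of $\tau$, as consecutive intervals of lengths $n_\tau$ starting at $0$. Each interval includes its left endpoint and excludes its right endpoint.

On the interval of class $\tau$, put $v(u)=\tau$ and $g_k(u)=\chi_{k\tau}/n_\tau$. Beyond the last interval, set these functions to zero. Then $v$ is nonincreasing and right-continuous, it is supported in $[0,K]$, and $\int v=W$. For all $k$, $s$ and $u$,
$$\int g_k\le1,\qquad\sum_kg_k(u)\le P,\qquad\sum_k\min\{w_{ks},v(u)\}g_k(u)\ge v(u). \tag{6}$$

For $\tau>0$, call $y\in[0,1]^{\mathcal K}$ a *$(\tau,\mu)$-fractional group* if
$$\sum_{k:y_k=1}w_{ks}+\sum_{k:y_k<1}\min\{w_{ks},\tau\}y_k\ge\mu\qquad\forall s\in\mathcal S. \tag{7}$$
Its *size* is $\sum_ky_k$. An interval $I$ and a threshold $\tau$ define a *plain* vector and a *boosted* vector,
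$$y_k^I=\int_Ig_k,\qquad \hat y_k^{I,\tau}=\min\Big\{1,\int_I\max\{1,v/\tau\}\,g_k\Big\}.$$

**Lemma 9.** *(i) The vector $y^I$ has size at most $P|I|$ and satisfies $\sum_k\min\{w_{ks},\tau\}y_k^I\ge\int_I\min\{v,\tau\}$ for all $s$.*

*(ii) The vector $\hat y^{I,\tau}$ is a $(\tau,\int_Iv)$-fractional group of size at most $P\int_I\max\{1,v/\tau\}$.*

*Proof.* The size bounds follow from (6). For $a,v\ge0$, considering the cases $v\le\tau$ and $v>\tau$ shows that
$$\min\{a,v\}\le\min\{a,\tau\}\max\{1,v/\tau\}. \tag{8}$$
Together with (6), this gives $\sum_k\min\{w_{ks},\tau\}g_k\ge\min\{v,\tau\}$. Integrating proves (i).

For (ii), let $b_{ks}=\int_I\min\{w_{ks},v\}g_k$, so that $\sum_kb_{ks}\ge\int_Iv$. If $\hat y_k^{I,\tau}=1$, then $w_{ks}\ge b_{ks}$ because $\int g_k\le1$. If $\hat y_k^{I,\tau}<1$, then $\min\{w_{ks},\tau\}\hat y_k^{I,\tau}\ge b_{ks}$ by (8). Summing over $k$ gives (7). □

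Plain vectors of disjoint intervals use each scenario at most once in total. A boosted vector retains the value of classes above the threshold, but it may take scenarios that other intervals need.

## 3 Algorithmic Approaches

Both algorithms build fractional groups from (5) and round them in the same way. The first chooses between one boosted group and many plain groups. The second has enough room to keep both.

### 3.1 Rounding Fractional Groups

**Lemma 10.** *Fix a rational $\gamma\in(0,1)$ and let $\eta=-\ln(1-\gamma)$. Let $Q$ be an integer. For $j=1,\dots,M$, let $y^j$ be a $(\tau_j,\mu_j)$-fractional group of size at most $Q$, with rational data and $\sum_jy_k^j\le1$ for every $k$. In deterministic polynomial time one can find disjoint groups $G_1,\dots,G_M$ of size at most $Q$ with*
$$\eta\sum_j\theta(G_j)\ge\gamma\sum_j\mu_j-\ln N\sum_j\tau_j. \tag{9}$$

*Proof.* Let $F_j=\{k:y_k^j<1\}$ and $a_{jks}=\min\{w_{ks},\tau_j\}/\tau_j$. For an array $z=(z_k^j)$ with entries in $[0,1]$, define
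$$\Psi_j(z)=\frac1N\sum_s\prod_{k\in F_j}\frac{1-\gamma a_{jks}z_k^j}{1-\gamma a_{jks}y_k^j},\qquad\Phi(z)=\sum_j\tau_j\Psi_j(z).$$
Start at $z=y$, where $\Phi=\sum_j\tau_j$. Form the bipartite graph whose edges are the pairs $(k,j)$ with $0<z_k^j<1$. Choose a cycle, or a path between two leaves if there is no cycle. Add $t$ and $-t$ alternately along it, where $t$ ranges over the interval that keeps all entries in $[0,1]$.

The constraints $\sum_jz_k^j\le1$ and $\sum_kz_k^j\le Q$ continue to hold. Indeed, a sum can change only at a leaf. There it has just one fractional term, and its upper bound is an integer.

For each $j$, at most two entries change, and if two change they move in opposite directions. Each product in $\Psi_j$ is therefore affine in $t$, or quadratic with a nonpositive leading coefficient. Hence $\Phi$ is concave in $t$, and we can move to an endpoint of the interval without increasing it. This makes at least one more entry integral.

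After at most $KM$ steps, $z$ is integral and $\Phi(z)\le\sum_j\tau_j$. The entries retain a common denominator throughout and $\Phi$ is rational, so the running time is polynomial. Let $G_j=\{k:z_k^j=1\}$. Integral entries never change, so $G_j$ contains every $k\notin F_j$.

For $a\in[0,1]$, convexity gives $e^{-\eta a}\le1-\gamma a$. Thus, for every $j$ and $s$,
$$\exp\Big(-\eta\sum_{k\in F_j\cap G_j}a_{jks}\Big)\le\prod_{k\in F_j}(1-\gamma a_{jks}z_k^j)\le N\Psi_j(z)\exp\Big(-\gamma\sum_{k\in F_j}a_{jks}y_k^j\Big).$$
Take logarithms, multiply by $-\tau_j$, and add the contribution of the scenarios outside $F_j$. Using $\eta\ge\gamma$ and (7), we obtain
$$\eta\,\theta(G_j)\ge\gamma\mu_j-\tau_j\ln N-\tau_j\ln\Psi_j(z).$$
Summing over $j$ proves (9), since $\sum_j\tau_j\ln\Psi_j(z)\le\sum_j\tau_j(\Psi_j(z)-1)\le0$. □

### 3.2 Logarithmically Larger Groups

Let $c>1$ and $Q\ge cP\ln N$. Fix a rational $\gamma\in(1/c,1)$, and write $b=(\gamma-1/c)/\eta>0$.

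**Algorithm 1** Grouping with size $Q\ge cP\ln N$

1. Solve (5), construct $v$ and the functions $g_k$, and set $L=Q/P$.
2. Find the smallest $h\ge0$ with $\int_0^hv\ge Lv(h)$. Set $T=\int_0^hv$ and $\tau=T/L$.
3. Set $t_j=v(h+jL)$ for $j\ge0$, and $I_j=[h+(j-1)L,\,h+jL)$ for $j\ge1$.
4. Round each of the following families by Lemma 10, omitting vectors whose threshold is zero.
   - (A) The single vector $\hat y^{[0,h),\tau}$, with threshold $\tau$.
   - (B) The vectors $y^{I_j}$, with thresholds $t_{j-1}$.
   - (C) The vectors $y^{I_j}$, with thresholds $t_j$.
5. Complete each result by singletons and return the best of the three groupings.

**Proposition 11.** *Algorithm 1 runs in polynomial time and returns groups of size at most $Q$ with total value at least $\max\{b/3,\,b^2/(1+b)\}\,W$. Consequently, Theorem 1(a) holds.*

*Proof.* The function $u\mapsto\int_0^uv-Lv(u)$ is nondecreasing, right-continuous and piecewise linear. It is negative at $0$ and eventually positive. Hence $h$ exists, is positive and rational, and can be computed in polynomial time. At most $K/L+1$ of the intervals $I_j$ meet the support of $v$, and $L\ge\ln2$. So the whole algorithm runs in polynomial time.

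We have $v\le\tau$ on $[h,\infty)$. For $u\le u'<h$, we have $Lv(u)\ge Lv(u')>\int_0^{u'}v$. Letting $u'\uparrow h$ shows that $v\ge\tau$ on $[0,h)$.

By Lemma 9(ii), the vector in (A) has size at most $PT/\tau=Q$ and is a $(\tau,T)$-fractional group. Since $\ln N\le L/c$, inequality (9) shows that its rounded value satisfies
$$V_A\ge bT.$$

The vectors in (B) and (C) have size at most $PL=Q$. Monotonicity of $v$ gives
$$Lt_0\le T,\qquad Lt_j\le\int_{I_j}v\le Lt_{j-1}\quad(j\ge1).$$
In (B), Lemma 9(i) permits $\mu_j=\int_{I_j}v$. These numbers sum to $W-T$, and the thresholds sum to at most $W/L$. Therefore
$$V_B\ge\frac{\gamma(W-T)-W/c}{\eta}\ge bW-T.$$
In (C), it permits $\mu_j=Lt_j$. Therefore
$$V_C\ge bL\sum_{j\ge1}t_j\ge b\sum_{j\ge2}\int_{I_j}v\ge b(W-2T).$$

The best of the three values is at least each of the averages
$$\frac{V_A+bV_B}{1+b}\ge\frac{b^2}{1+b}W,\qquad\frac{2V_A+V_C}{3}\ge\frac b3W.$$
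To obtain Theorem 1(a), choose $\gamma$ so that $b$ is sufficiently close to $\beta(c)$, choose $\varepsilon_0$ sufficiently small, and apply Lemma 8. □

### 3.3 An Approximation Scheme

When the first group can hold many more than $P\ln N$ optimal groups, boosting it does little damage to the others.

**Proposition 12.** *Theorem 1(b) holds.*

*Proof.* Solve (5) with $\varepsilon_0=\varepsilon/5$, so that $Q\ge2\varepsilon_0^{-3}P^2\ln N$. Set
$$L=\frac Q{2P},\qquad R=\frac{\varepsilon_0L}P.$$
Then $\varepsilon_0^{-2}\ln N\le R\le L$. Let $I_j=[jL,(j+1)L)$ for $j\ge0$. Use the thresholds $\tau_0=W/R$ and $\tau_j=v(jL)$ for $j\ge1$, omitting the indices with $\tau_j=0$. At most $K/L+1$ indices remain. Since $L\tau_j\le\int_{I_{j-1}}v$ for $j\ge1$,
$$\sum_{j\ge1}\tau_j\le W/L. \tag{10}$$

Take $y^0=\hat y^{I_0,\tau_0}$, and $y^j=y^{I_j}$ for $j\ge1$. By Lemma 9, all sizes are at most $P(L+R)\le Q$. The additional use of scenario $k$ caused by boosting is $e_k=y_k^0-y_k^{I_0}\ge0$, and
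$$\sum_ke_k\le\sum_k\int_{I_0}\frac v{\tau_0}g_k\le PR.$$

For each $k$, we have $y_k^0\le1$ and $\sum_{j\ge0}y_k^j\le1+e_k$. We can thus restore $\sum_{j\ge0}y_k^j\le1$ by lowering the entries with $j\ge1$ by at most $e_k$ in total.

Lowering an entry of $y^j$ by $\Delta$ reduces the left side of the inequality in Lemma 9(i) by at most $\tau_j\Delta$. By (10), this is at most $\Delta W/L$. The resulting vectors are therefore $(\tau_j,\mu_j)$-fractional groups with
$$\sum_{j\ge0}\mu_j\ge W-PR\,\frac WL=(1-\varepsilon_0)W,\qquad \ln N\sum_{j\ge0}\tau_j\le\frac{2W\ln N}R\le2\varepsilon_0^2W.$$

Apply Lemma 10 with $\gamma=\varepsilon_0$, for which $\eta\le\varepsilon_0/(1-\varepsilon_0)$. By Lemma 8, the value obtained is at least
$$(1-3\varepsilon_0)(1-\varepsilon_0)W\ge(1-5\varepsilon_0)V(P)=(1-\varepsilon)V(P).\qquad\square$$

Propositions 6, 7, 11 and 12 together prove Theorem 1.

## 4 Conclusion

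We have determined how much room a polynomial time algorithm needs in order to compete with the best predicted improvement from groups of size $P$, when $P$ is part of the input and $\mathsf P\ne\mathsf{NP}$. A constant ratio becomes possible as the permitted size passes $P\ln N$, and the leading constant of this threshold is sharp. The best ratio then approaches $1/2$. It stays there until the size reaches $P^2(\ln N)^{1-o(1)}$, and at size $O(\varepsilon^{-3}P^2\ln N)$ the ratio $1-\varepsilon$ is achievable.

For a fixed $c>1$, the best ratio lies between $\rho(c)$ and $(c-1)/(2c-1)$. These bounds have the same limit as $c\to\infty$ and are within a logarithmic factor as $c\downarrow1$, but we have not determined the exact curve. Our hardness of approximation results need $P$ to grow, so the smallest enlargement that gives ratio $1-\varepsilon$ for constant $P$ also remains open.
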